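# Jury Selection with Arbitrary Confusion Matrices: An Approximation Scheme with Near-Optimal Dependence on the Number of Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing requester with a limited budget must decide which workers to hire. The *Jury Selection Problem* (JSP) asks for the affordable set of workers whose votes, combined by Bayesian Voting, are most likely to give the true label. We study tasks with $\ell$ labels, where workers have arbitrary known confusion matrices and vote independently given the truth. For this model, Zheng, Cheng, Maniu and Mo proposed heuristics without a guarantee.

We give a randomized algorithm that respects the budget exactly and comes within an additive $\varepsilon$ of the optimum in time
$$2^{O(\ell^2\varepsilon^{-4}\log^{12}(\ell/\varepsilon))}\cdot\mathrm{poly}(\text{input size}).$$
It computes a shortlist of juries, of size bounded independently of the number of workers, that serves all budgets and all priors at once. The exponent $\ell^2$ is optimal up to logarithmic factors in two senses. For a small constant $\varepsilon$, some pools require shortlists of size $2^{\Omega(\ell^2)}$. Under the randomized Exponential Time Hypothesis, no scheme runs, for every fixed $\varepsilon$, in time $2^{o(\ell^2)}$ times a polynomial whose degree is independent of $\varepsilon$.

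## 1. INTRODUCTION

Many crowdsourced tasks are multiple-choice questions, and workers differ both in price and in the labels they confuse. Cao et al. [5] introduced the Jury Selection Problem for yes/no tasks under majority voting. Zheng et al. [19] showed that Bayesian Voting maximizes the probability of a correct result, called the *Jury Quality* (JQ), and that JSP is NP-hard under this strategy. They also formulated JSP for $\ell$ labels and confusion matrices. There they left open which matrices contribute more to JQ, and suggested ranking scores and simulated annealing.

A small example shows why ranking is not enough. Let the label be two uniformly random bits. Workers A and B report the first bit without error, and worker C reports the second bit with accuracy 0.9. Alone, A and B have JQ 50% and C has 45%. Yet $\{A,B\}$ has JQ 50%, while $\{A,C\}$ has 90%.

We ask two questions. Can a nearly optimal jury be found for arbitrary confusion matrices, without exceeding the budget? If so, how must the running time grow with $\ell$?

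A natural approach is dynamic programming, in which a partial jury is discarded whenever a cheaper one behaves similarly. It meets two obstacles:

1. A jury induces a distribution over posteriors in $\ell-1$ dimensions. Recording this distribution on a grid gives a number of states that is doubly exponential in $\ell$.
2. Each replacement of a partial jury causes an error, and a good jury may need many replacements.

For the first obstacle, we describe a jury by its *gain*: the amount by which it improves a smoothed JQ, as a function of the current belief. We show that every gain has a sketch of about $\ell^2$ bits, roughly the size of one confusion matrix.

For the second, we make the main error of the sketch proportional to the information that the jury provides. The truth carries at most $\ln\ell$ units of information, so these errors stay small in total. A linear program then handles weak workers, and a dynamic program handles strong ones.

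Section 2 gives the model and the main theorems. Section 3 studies the gain, and Section 4 constructs its sketches. Section 5 presents the algorithm, and Section 6 proves the lower bounds. Section 7 discusses related works, and Section 8 concludes.

## 2. DATA MODEL & PROBLEM DEFINITION

### 2.1 Data Model

We use the model of [19, Section 7], which goes back to Dawid and Skene [7]. The truth $\mathbf t\in[\ell]$, with $\ell\ge2$, is drawn from a prior $\alpha$. Each of $N$ workers has a cost $c_i\ge0$ and a row-stochastic matrix $C^{(i)}$. When $\mathbf t=t$, worker $i$ votes $v$ with probability $C^{(i)}_{tv}$. Votes are independent given $\mathbf t$.

All data are rational, and $\mathrm{size}$ denotes the input length. Our algorithm allows zero entries and any number of possible votes. Our lower bounds use $\ell\times\ell$ matrices.

A *jury* $G$ is a set of workers, with cost $c(G)=\sum_{i\in G}c_i$. It acts as a single worker with one column for each voting $V=(v_i)_{i\in G}$, namely $C^G_{tV}=\prod_{i\in G}C^{(i)}_{tv_i}$. Under Bayesian Voting,
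$$JQ(G,\alpha)=\sum_V\max_t\alpha_tC^G_{tV}.$$

We write $\Delta_P$ for the probability vectors on $P\subseteq[\ell]$, and $\circ$ for the entrywise product. Square roots of vectors are also entrywise.

### 2.2 Problem Definition

Given $\alpha$ and a budget $B\ge0$, JSP asks to maximize $JQ(J,\alpha)$ subject to $c(J)\le B$. We solve a stronger problem.

**DEFINITION 1.** A family of juries is an *$\varepsilon$-shortlist* if, for every jury $J^*$, it contains a jury $J$ with
$$c(J)\le c(J^*)\quad\text{and}\quad JQ(J,\alpha)\ge JQ(J^*,\alpha)-\varepsilon\ \text{ for all priors }\alpha .$$

Thus one shortlist supplies every row of the budget-quality table of [19], for every prior.

**THEOREM 1.** *Let $0<\varepsilon\le1/2$ and $Q=\ell^2\varepsilon^{-4}\ln^{12}(\ell/\varepsilon)$. In time $2^{O(Q)}\mathrm{size}^{O(1)}$, a randomized algorithm outputs $2^{O(Q)}$ juries that form an $\varepsilon$-shortlist with probability at least $0.9$.*

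*Given $\alpha$ and $B$, a jury of cost at most $B$ can be found within the same time bound whose JQ, with probability at least $2/3$, is within $\varepsilon$ of the optimum. All implied constants are absolute.*

Since $JQ\ge1/\ell$, replacing $\varepsilon$ by $\varepsilon/\ell$ gives a multiplicative $(1-\varepsilon)$-approximation in time $2^{\mathrm{poly}(\ell/\varepsilon)}\mathrm{size}^{O(1)}$.

We use the randomized Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma [10]: for some $\gamma_0>0$, no bounded-error algorithm decides 3SAT with $n$ clauses in time $O(2^{\gamma_0n})$.

**THEOREM 2.**

1. *There is a constant $\varepsilon_0>0$ such that, for all large $\ell$, some pool of unit-cost workers has no $\varepsilon_0$-shortlist smaller than $2^{\Omega(\ell^2)}$.*
2. *Assume randomized ETH. For every $K\ge1$ there are $\varepsilon,\gamma>0$ such that no bounded-error algorithm solves JSP within additive error $\varepsilon$ in time $O(2^{\gamma\ell^2}\mathrm{size}^K)$. This holds even for unit costs and the uniform prior.*

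## 3. THE GAIN OF A JURY

We define the gain in Section 3.1, estimate it in Section 3.2, and use it to compare juries in Section 3.3.

### 3.1 Smoothed Jury Quality

Fix $p=\lceil8\varepsilon^{-1}\ln\ell\rceil$, so that $\ell^{1/p}\le1+\varepsilon/4$. Define $SQ(G,\alpha)=\sum_V\|\alpha\circ C^G_V\|_p$, where $C^G_V$ is column $V$. Then
$$JQ\le SQ\le JQ+\varepsilon/4.\tag{1}$$
If $f$ is homogeneous of degree one, then $\sum_Vf(b\circ C^G_V)$ is the expected value of $f$ at the posterior reached from the prior $b$. In particular, $SQ$ is the expected $p$-norm of the posterior.

For nonnegative vectors $b$ (a belief) and $a$ (a column), put
$$\psi(b,a)=\|b\circ a\|_p-\|b\|_p^{1-p}\sum_tb_t^pa_t,\qquad\psi(0,a)=0 .$$
By Hölder's inequality, $\psi\ge0$. It vanishes when $a$ is constant, and it is homogeneous of degree one in each argument.

**DEFINITION 2.** For a finite multiset $A$ of nonnegative columns indexed by $P\subseteq[\ell]$, let
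$$g_A(b)=\sum_{a\in A}\psi(b,a),\qquad h_A(s,t)=\sum_{a\in A}(\sqrt{a_s}-\sqrt{a_t})^2,$$
$$D_A(b)=\frac1{\|b\|_1}\sum_{s,t}b_sb_th_A(s,t),\qquad H_A=\sum_{s<t}h_A(s,t).$$
We call $g_A$ the *gain*. A jury or worker used as a subscript stands for the columns of its matrix.

Rows of $C^G$ sum to one, so
$$g_G(b)=SQ(G,b)-\|b\|_p,\qquad h_G(s,t)\le2 .$$

### 3.2 Two Estimates

Let $|y|_b=\max_t\sqrt{b_t}\,|y_t|$ and $\omega(a)=\max_{s,t}(\sqrt{a_s}-\sqrt{a_t})^2$.

**LEMMA 1.** *(i) In dimension at most $\ell$, for every real $r$,*
$$|\psi(b,a)-\psi(b,a')|\le4p\,|\sqrt a-\sqrt{a'}|_b\left(|\sqrt a-r\mathbf1|_b+|\sqrt{a'}-r\mathbf1|_b\right).$$
*(ii) In any dimension, $|\psi(b,a)-\psi(b',a)|\le16p^3\omega(a)\|b-b'\|_1$.*

**PROOF.** (i) Fix $b\ne0$ and let $\nu(y)=\|\sqrt b\circ y\|_{2p}$. Then
$$\Phi(y):=\psi(b,y\circ y)=\nu(y)^2-q(y),$$
where $q$ is a quadratic form with $0\le q\le\nu^2$.

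The function $\nu^2$ is convex and continuously differentiable. Wherever $\nu\ne0$, differentiation and Hölder's inequality bound its second derivative in a direction $e$ by $2(2p-1)\nu(e)^2$. Apply Cauchy–Schwarz to the Hessians of $\nu^2$ and $q$ separately. This gives $|\Phi''[e,e']|\le4p\,\nu(e)\nu(e')$.

The point $r\mathbf1$ minimizes $\Phi$, so the gradient vanishes there. Hence $|\Phi'(y)[e]|\le4p\,\nu(y-r\mathbf1)\nu(e)$. Integrating along a segment gives
$$|\Phi(y)-\Phi(y')|\le2p\,\nu(y-y')\big(\nu(y-r\mathbf1)+\nu(y'-r\mathbf1)\big).$$
Finally, $\nu(y)\le\ell^{1/(2p)}|y|_b\le\sqrt2\,|y|_b$.

(ii) By continuity and homogeneity, assume $b>0$ and $\max_ta_t=1$. Put
$$\delta=1-\min_ta_t,\quad w_t=\frac{b_t^p}{\|b\|_p^p},\quad\mu_1=\sum_tw_ta_t,\quad\mu_p=\Big(\sum_tw_ta_t^p\Big)^{1/p}.$$
Differentiation gives
$$\frac{\partial\psi}{\partial b_t}=\Big(\frac{b_t}{\|b\|_p}\Big)^{p-1}\Big[\frac{a_t^p}{\mu_p^{p-1}}-pa_t+(p-1)\mu_1\Big].$$
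The first term, with its prefactor, equals $a_t(b_ta_t/\|b\circ a\|_p)^{p-1}\le1$. So the derivative always lies in $[-p,p]$.

Suppose now that $\delta\le1/(2p)$. Then $\mu_p^{p-1}\ge1/2$, and Taylor's theorem gives
$$e_t:=a_t^p/\mu_p^{p-1}-pa_t+(p-1)\mu_p\in[0,p^2\delta^2].$$
Also $\sum_tw_te_t=p(\mu_p-\mu_1)$. The bracket equals $e_t-(p-1)(\mu_p-\mu_1)$, so its absolute value is at most $p^2\delta^2$.

For either range of $\delta$, we get $|\partial\psi/\partial b_t|\le4p^3\delta^2\le16p^3\omega(a)$. ∎

We have $\sum_{a\in A}\omega(a)\le H_A$, and the partial derivatives of $D_A$ are at most $2H_A$ in absolute value. Taking $a'$ constant in (i), and using (ii), we obtain for $0\le\eta\le1$:
$$0\le g_A\le4pH_A\ \text{ and }\ 0\le D_A\le H_A\ \text{ on }\Delta_P,\tag{2}$$
$$g_A\text{ and }g_A-\eta D_A\text{ are }17p^3H_A\text{-Lipschitz on }\mathbb R_+^P\text{ in }\|\cdot\|_1.\tag{3}$$

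### 3.3 Exchanging Many Parts of a Jury

Let $J=G_0\cup G_1\cup\dots\cup G_n$ and $J'=G_0\cup G'_1\cup\dots\cup G'_n$, each a disjoint union. We interpolate between them with a parameter $u\in[0,1]$.

Draw $\mathbf t\sim\alpha$, and let $O_0$ be the voting of $G_0$. For each $k\ge1$, toss a coin that selects $G'_k$ with probability $u$ and $G_k$ otherwise. Let $O_k$ consist of the coin and the selected jury's voting. A worker consulted twice votes afresh, so the $O_k$ are independent given $\mathbf t$. Let $\pi$ be the posterior given all observations, and $\pi_{-k}$ the posterior given all but $O_k$.

**LEMMA 2 (EXCHANGE).** *Let $\eta\ge0$, $X\ge1$ and $f_k=g_{G'_k}-g_{G_k}+\eta D_{G_k}$. Suppose that, for every $u$,*
$$\sum_k\mathbb Ef_k(\pi_{-k})\ge-\delta\quad\text{and}\quad\sum_k\mathbb ED_{G_k}(\pi_{-k})\le X .$$
*Then $SQ(J',\alpha)\ge SQ(J,\alpha)-\delta-\eta(1+2\ln\ell\ln X)$.*

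**PROOF.** The function $\varphi(u)=\mathbb E\|\pi\|_p$ runs from $SQ(J,\alpha)$ to $SQ(J',\alpha)$. The expectation is affine in the bias of each coin, so
$$\varphi'(u)=\sum_k\mathbb E(g_{G'_k}-g_{G_k})(\pi_{-k})\ge-\delta-\eta\sum_k\mathbb ED_{G_k}(\pi_{-k}).$$

Consider a jury $G$ with rows $C_t$, a prior $b$, and $\bar C=\sum_tb_tC_t$. Let $I_G(b)$ be the mutual information between the truth and the voting. The quantity $D_G(b)$ is twice the variance of the vector $\sqrt{C_t}$ under $t\sim b$. Hence
$$D_G(b)\le2\sum_tb_t\big\|\sqrt{C_t}-\sqrt{\bar C}\big\|_2^2\le2\sum_tb_t\,\mathrm{KL}(C_t\|\bar C)=2I_G(b).$$

By conditional independence, $I(\mathbf t;O_k\mid O_S)=H(O_k\mid O_S)-H(O_k\mid\mathbf t)$ for $k\notin S$, where $H$ denotes entropy. This cannot increase as $S$ grows. Therefore
$$(1-u)\sum_k\mathbb EI_{G_k}(\pi_{-k})\le\sum_kI(\mathbf t;O_k\mid O_{-k})\le\sum_kI(\mathbf t;O_k\mid O_0,\dots,O_{k-1})\le\ln\ell .$$
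Thus $\varphi'(u)\ge-\delta-\eta\min\{X,\,2\ln\ell/(1-u)\}$. Integrate, splitting at $u=1-1/X$. ∎

## 4. SKETCHING THE GAIN

Lemma 2 tolerates errors proportional to $D_A$. We now show that about $\ell^2$ bits determine $g_A$ to this accuracy.

Throughout this section, $P\subseteq[\ell]$ has $d$ labels, $\eta,\tau\in(0,1)$, $Z\ge1$, and $\Lambda=\ln(\ell pZ/(\eta\tau))$.

### 4.1 Reducing the Number of Columns

**LEMMA 3.** *If $H_A\le Z$, there is a multiset $\tilde A$ of $m=O(dp^2\Lambda^3/\eta^2)$ columns, each with $\omega\le Z$, such that $|g_{\tilde A}-g_A|\le\eta(D_A+\tau)$ on $\Delta_P$.*

**PROOF.** *Sampling.* Discard zero columns; we may assume that some column remains. Let
$$\Sigma=\sum_{a\in A}\sqrt a\sqrt a^{\top},\qquad\lambda(a)=\frac{\sqrt a^{\top}\Sigma^+\sqrt a}{\operatorname{rank}\Sigma},$$
where $\Sigma^+$ is the pseudoinverse. Then $\lambda$ is a probability distribution on $A$. By Cauchy–Schwarz, $(\sqrt{a_s}-\sqrt{a_t})^2\le d\lambda(a)h_A(s,t)$.

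Let $\kappa\ge\ln\ell$ be an integer, chosen below. Draw $m=\kappa d$ independent columns from $\lambda$, and divide each drawn column $a$ by $m\lambda(a)$. Call the results $a^1,\dots,a^m$; they form $\tilde A$. Then $\mathbb Eg_{\tilde A}=g_A$, $\mathbb Eh_{\tilde A}=h_A$, and
$$\Big(\sqrt{a^k_s}-\sqrt{a^k_t}\Big)^2\le h_A(s,t)/\kappa.\tag{4}$$
In particular, $\omega(a^k)\le Z/\kappa$.

Put $\bar h=h_A+\tau$ and $\rho=\max_{s,t}h_{\tilde A}(s,t)/\bar h(s,t)$. Each ratio, multiplied by $\kappa$, is a sum of independent $[0,1]$ variables with total mean at most $\kappa$. Thus $\mathbb Ee^{\kappa\rho}\le\ell^2e^{(e-1)\kappa}$, and $\mathbb E\rho\le4$.

Let
$$\mathcal B=\Big\{(s,b):b\ge0,\ \sum_tb_t\bar h(s,t)=1\Big\}.$$
Every $b\in\Delta_P$ has an $s$ with $\sum_tb_t\bar h(s,t)\le D_A(b)+\tau$. By homogeneity, it suffices to prove $\mathbb E\sup_{\mathcal B}|g_{\tilde A}-g_A|\le\eta$. Symmetrization [4], with independent uniform signs $\xi_k$, bounds this expectation by
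$$2\,\mathbb E\sup_{(s,b)\in\mathcal B}\Big|\sum_k\xi_k\psi(b,a^k)\Big|.\tag{5}$$

*Adding labels in stages.* Fix the sample and $(s,b)\in\mathcal B$. Sort the labels by decreasing $b_t\bar h(s,t)$. For $0\le j\le j_0=\lceil\log_2d\rceil$, let $S_j$ contain the first $\min(2^j,d)$ labels, and let $S_{-1}=\emptyset$.

Let $a[S]$ be the column $a$ with all entries outside $S$ replaced by $a_s$. Define $Y^j\in\mathbb R^m$ by
$$Y^j_k=\psi(b,a^k[S_j])-\psi(b,a^k[S_{j-1}]).$$
Since $a[\emptyset]$ is constant, $\psi(b,a^k)=\sum_jY^j_k$.

Labels outside $S_{j-1}$ satisfy $b_t\bar h(s,t)\le2^{1-j}$. Lemma 1(i) with $r=\sqrt{a^k_s}$, together with (4), gives
$$(Y^j_k)^2\le64p^2\,\frac{2^{1-j}}\kappa\sum_tb_t\Big(\sqrt{a^k_t}-\sqrt{a^k_s}\Big)^2 .$$
Summing over $k$,
$$\|Y^j\|_2^2\le128\,p^2\,2^{-j}\rho/\kappa.\tag{6}$$

*Counting the increments.* Both columns in the definition of $Y^j_k$ are constant outside $S_j$. So those labels can be merged into one, and $Y^j$ is determined by $s$, $S_{j-1}$, $S_j$ and
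$$\bar b=\big((b_t)_{t\in S_j},\ \|(b_t)_{t\notin S_j}\|_p\big).$$
The vector $\bar b$ has at most $2^j+1$ coordinates, each in $[0,1/\tau]$. By Lemma 1(ii) and $\sum_k\omega(a^k)\le dZ$, the map $\bar b\mapsto Y^j$ is $32p^3dZ$-Lipschitz in the $1$-norms.

Rounding $\bar b$ therefore divides the possible vectors $Y^j$ into $\exp(O(2^j\Lambda))$ cells of $1$-norm diameter at most $\eta/(4(j_0+1))$. Choose one actual increment from each cell.

For $n$ vectors $y$ of Euclidean norm at most $r$, we have $\mathbb E_\xi\max_y|\langle\xi,y\rangle|\le r\sqrt{2\ln(2n)}$ [4]. With (6), this yields
$$\mathbb E_\xi\sup_{\mathcal B}|\langle\xi,Y^j\rangle|\le O\big(p\sqrt{\rho\Lambda/\kappa}\big)+\frac\eta{4(j_0+1)} .$$
Sum over the $j_0+1=O(\Lambda)$ stages and use $\mathbb E\sqrt\rho\le2$. Then (5) is at most $O(p\Lambda^{3/2}/\sqrt\kappa)+\eta/2$. This is at most $\eta$ for a suitable $\kappa=O(p^2\Lambda^3/\eta^2)$. ∎

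### 4.2 Rounding the Columns

The sampled columns may have very large entries, so rounding needs one more step.

**LEMMA 4.** *For $0<\beta<1$ there is an explicit set of $(pZ/\beta)^{O(d)}$ columns with the following property. Whenever $\omega(a)\le Z$, some $a'$ in the set satisfies $|\psi(\cdot,a)-\psi(\cdot,a')|\le\beta$ on $\Delta_P$.*

**PROOF.** Write $\sqrt a=r\mathbf1+x$, with $r\ge0$ and $x\in[0,\sqrt Z]^P$. For $r>0$ and $w_t=b_t^p/\|b\|_p^p$, we have $\psi(b,a)=\|b\|_p\,r^2\phi(1/r)$, where
$$\phi(z)=\Big(\sum_tw_t(1+zx_t)^{2p}\Big)^{1/p}-\sum_tw_t(1+zx_t)^2 .$$
On the complex disc $|z|\le z_0=1/(8p\sqrt Z)$, the first sum is within $0.3$ of $1$. So $\phi$ is analytic there, with $|\phi|\le3$. Also $\phi(0)=\phi'(0)=0$. Cauchy's estimates give
$$|r^2\phi(1/r)-\phi''(0)/2|\le6/(z_0^3r)\qquad(r\ge2/z_0).$$
Thus any $r>r_0=24/(z_0^3\beta)$ can be lowered to $r_0$ with error at most $\beta/2$.

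Now $\sqrt a\in[0,r_0+\sqrt Z]^P$. Round it to a grid of width $\beta/(24p\sqrt Z)$. By Lemma 1(i), the further error is at most $\beta/2$. ∎

**THEOREM 3 (SKETCHES).** *There is an explicit family $\mathcal F_P$ of $\exp(O(d^2p^2\Lambda^4/\eta^2))$ functions such that every $A$ with $H_A\le Z$ has an $f\in\mathcal F_P$, called a sketch of $A$, with*
$$g_A-\eta D_A-\tau\le f\le g_A\quad\text{on }\Delta_P .$$

**PROOF.** Apply Lemma 3 with $\eta/2$ and $\tau/8$, and then Lemma 4 with $\beta=\tau/(8m)$. We obtain $m$ grid columns $\hat A$ with $|g_{\hat A}-g_A|\le\eta D_A/2+\tau/4$.

Round the entries of $h_A$ up to multiples of $\tau$. The resulting function $\hat D$ satisfies $D_A\le\hat D\le D_A+\tau$. Then
$$f=g_{\hat A}-\eta\hat D/2-\tau/4$$
satisfies both inequalities. Let $\mathcal F_P$ contain this function for every choice of $m$ grid columns and every rounded matrix. There are $\exp(O(md\Lambda+d^2\Lambda))$ choices. ∎

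Gains can be compared with a sketch on a finite grid. Let $\mathcal N_P\subseteq\Delta_P$ be $\tau/(60p^3Z)$-dense in the $1$-norm, with $(dpZ/\tau)^{O(d)}$ points. Theorem 3 and (3) give the following.

**COROLLARY 1.** *Let $H_A\le Z$ and $H_{A'}\le2Z$, and let $f$ be a sketch of $A$. If $g_{A'}\ge f-\tau$ on $\mathcal N_P$, then $g_{A'}-g_A+\eta D_A\ge-3\tau$ on $\Delta_P$.*

## 5. SOLVING THE JURY SELECTION PROBLEM

We divide the workers into light and heavy ones in Section 5.1, select them in Sections 5.2 and 5.3, and combine the selections in Section 5.4.

### 5.1 Light and Heavy Workers

Choose a sufficiently large absolute constant $\gamma_1$, and then a sufficiently large $\gamma_2$. Set
$$\tau_1=\frac\varepsilon{100},\quad R=\frac{\gamma_1\ell}\varepsilon,\quad Z=4R\ell^4,\quad\zeta=\frac{\tau_1}{8pZ},\quad\theta=\Big(\frac\varepsilon\ell\Big)^{\gamma_2}.$$
Let $M$ be the least power of two with $M\ge Z/\theta$, and set
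$$\tau_2=\frac{\tau_1}M,\qquad\eta=\frac\varepsilon{16\log_2M\,(1+2\ln\ell\ln(2M))}.$$
Section 5.2 uses sketches and grids with $\tau=\tau_1$, and Section 5.3 uses $\tau=\tau_2$. In both cases $\Lambda=O(\ln(\ell/\varepsilon))$ and $1/\eta=O(\varepsilon^{-1}\ln^3(\ell/\varepsilon))$. Hence
$$\ln|\mathcal F_P|=O(Q|P|^2/\ell^2).\tag{7}$$

The algorithm tries every partition $\mathcal P$ of the labels. The *strength* of worker $i$ is
$$\sigma_i=\sum_{P\in\mathcal P}\ \sum_{s<t\text{ in }P}h_i(s,t).$$
The worker is *light* if $\sigma_i\le\theta$, and *heavy* otherwise.

For the analysis, fix any jury $J^*$. Join labels $s,t$ when $\sum_{i\in J^*}h_i(s,t)\le8R$, and let $\mathcal P$ consist of the connected components. The square root of this sum obeys the triangle inequality, so the sum is at most $8R\ell^2$ within a component. Therefore $\sum_{i\in J^*}\sigma_i\le Z$.

Let $L^*$ and $K^*$ be the light and heavy members of $J^*$. Then $|K^*|\le M$.

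### 5.2 Selecting Light Workers

The algorithm tries every set $\mathcal X$ of label pairs and every tuple $(f_P)_{P\in\mathcal P}$ with $f_P\in\mathcal F_P$. For each choice, it minimizes $\sum_ic_ix_i$ over $x_i\in[0,1]$, indexed by the light workers, subject to
$$\sum_ix_i\sigma_i\le Z,\qquad\sum_ix_ih_i(s,t)\ge4R\quad(\{s,t\}\in\mathcal X),$$
$$\sum_ix_ig_i(b)\ge f_P(b)\quad(P\in\mathcal P,\ b\in\mathcal N_P).$$
If this linear program is feasible, with optimum $v$, the algorithm forms $L$ by including each $i$ independently with probability $(1-\zeta)x_i$. It *accepts* $L$ if, for the same pairs and grid points,
$$c(L)\le v,\quad\sum_{i\in L}\sigma_i\le2Z,\quad\sum_{i\in L}h_i(s,t)\ge R,\quad\sum_{i\in L}g_i(b)\ge f_P(b)-\tau_1.\tag{8}$$

**LEMMA 5.** *The set $L$ is accepted with probability at least $\zeta/2$.*

**PROOF.** The cost condition holds with probability at least $\zeta$, by Markov's inequality. By Chernoff bounds, the strength condition fails with probability at most $e^{-Z/(3\theta)}$, and each pair fails with probability at most $e^{-R/8}$.

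By (2), $0\le g_i(b)\le4p\theta$ and $\sum_ix_ig_i(b)\le4pZ$. The factor $1-\zeta$ thus lowers the expected gain by at most $\tau_1/2$. A further loss of $\tau_1/2$ has probability at most $\exp(-\tau_1^2/(128p^2\theta Z))$, again by Chernoff's bound.

For large $\gamma_1$, we have $\ell^2e^{-R/8}\le\zeta/4$. The number of grid points is $(\ell/\varepsilon)^{O(\ell)}$ and does not depend on $\theta$. So, for large $\gamma_2$, the strength and gain failures also total at most $\zeta/4$. ∎

The algorithm repeats the rounding and keeps one accepted set for each feasible program. Call this family $\mathcal L(\mathcal P)$.

**LEMMA 6.** *Some $L\in\mathcal L(\mathcal P)$ has $c(L)\le c(L^*)$ and $JQ(K^*\cup L,\alpha)\ge JQ(J^*,\alpha)-\varepsilon/2$ for all $\alpha$.*

**PROOF.** For each $P\in\mathcal P$, pool the columns of the individual workers in $L^*$, restricted to $P$, into a multiset $A_P$. On $\Delta_P$,
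$$g_{A_P}=\sum_{i\in L^*}g_i,\qquad D_{A_P}=\sum_{i\in L^*}D_i,$$
and $H_{A_P}\le Z$. Let $f_P$ be a sketch of $A_P$. Let $\mathcal X$ contain the pairs with $\sum_{i\in L^*}h_i(s,t)\ge4R$.

The indicator of $L^*$ is feasible for this program. Its accepted set $L$ therefore has $c(L)\le c(L^*)$. By (8) and Corollary 1,
$$\sum_{i\in L}g_i-\sum_{i\in L^*}(g_i-\eta D_i)\ge-3\tau_1\quad\text{on every }\Delta_P.\tag{9}$$

*Exchanging $L^*$ for $L$.* Add a fictitious worker $\Gamma$ who reports the part of $\mathcal P$ containing $\mathbf t$. We apply Lemma 2 with $G_0=K^*\cup\{\Gamma\}$. There is one pair $(G_k,G'_k)=(\{i\},\emptyset)$ for each $i\in L^*$, and one pair $(\emptyset,\{i\})$ for each $i\in L$. Because of $\Gamma$, every posterior lies in some $\Delta_P$.

Let pair $k$ belong to worker $i$. By (3), the function $f_k$ of Lemma 2 is $17p^3\sigma_i$-Lipschitz on $\mathbb R_+^P$. Two rows of $C^{(i)}$ indexed by $s,t\in P$ have $1$-norm distance at most $2\sqrt{h_i(s,t)}\le2\sqrt\theta$. So, for $b\in\Delta_P$ and any $s\in P$,
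$$\Big|\sum_vf_k(b\circ C^{(i)}_v)-f_k(b)\Big|\le\sum_v\big|f_k(b\circ C^{(i)}_v)-f_k(C^{(i)}_{sv}b)\big|\le34p^3\sigma_i\sqrt\theta .$$
The same bound applies to $|\mathbb Ef_k(\pi)-\mathbb Ef_k(\pi_{-k})|$. Its sum over $k$ is at most $102p^3Z\sqrt\theta$, which is at most $\tau_1$ for large $\gamma_2$.

With (9), we obtain $\sum_k\mathbb Ef_k(\pi_{-k})\ge-4\tau_1$. By (2), we may take $X=Z$. Lemma 2 shows that $SQ$ falls by at most $4\tau_1+\varepsilon/16\le\varepsilon/8$. Adding a worker cannot lower JQ, so (1) gives
$$JQ(K^*\cup L\cup\{\Gamma\},\alpha)\ge JQ(J^*,\alpha)-3\varepsilon/8 .$$

*Removing $\Gamma$.* Let $G=K^*\cup L$. Labels $s,t$ in different parts satisfy $\sum_{i\in G}h_i(s,t)\ge R$. For pairs in $\mathcal X$, this follows from (8). For the others, $K^*$ alone contributes more than $4R$.

For each voting $V$, the worker $\Gamma$ lets JQ count the largest term $\alpha_tC^G_{tV}$ of every part, instead of only the overall largest. Summing over pairs in different parts, removing $\Gamma$ loses at most
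$$\sum_{\{s,t\}}\sum_V\min(\alpha_sC^G_{sV},\alpha_tC^G_{tV})\le\sum_{\{s,t\}}\sqrt{\alpha_s\alpha_t}\prod_{i\in G}\Big(1-\frac{h_i(s,t)}2\Big)\le\ell e^{-R/2}\le\frac\varepsilon8 .$$
The choice of $L$ did not depend on $\alpha$. ∎

### 5.3 Selecting Heavy Workers

Arrange the heavy workers in any order. For every interval $U$ of this order, including empty intervals, the algorithm builds tables $\mathcal K_j(U)$ for $0\le j\le\log_2M$.

1. $\mathcal K_0(U)$ contains the empty jury and each single worker of $U$.
2. For $j\ge1$, the *candidates* are all unions $G_1\cup G_2$, where $U$ is split into consecutive intervals $U_1,U_2$, with $G_1\in\mathcal K_{j-1}(U_1)$ and $G_2\in\mathcal K_{j-1}(U_2)$.
3. Estimate each candidate's gain on $\mathcal N_{[\ell]}$ within $\tau_2/2$.
4. For each $f\in\mathcal F_{[\ell]}$, put into $\mathcal K_j(U)$ a cheapest candidate whose estimates are at least $f-\tau_2/2$ on the whole grid, if one exists.

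Step 3 uses simulation. The value $SQ(G,b)$ is the mean of the posterior's $p$-norm, which lies in $[0,1]$. Let $\mathcal K(\mathcal P)$ be the last table of the full interval.

**LEMMA 7.** *If all estimates are accurate, some $K\in\mathcal K(\mathcal P)$ has $c(K)\le c(K^*)$ and*
$$SQ(K\cup L,\alpha)\ge SQ(K^*\cup L,\alpha)-\varepsilon/8$$
*for every set $L$ of light workers and every $\alpha$.*

**PROOF.** Cut the order into $M$ intervals, each containing at most one member of $K^*$. The pieces of $K^*$ belong to the corresponding tables at level zero.

At level $j$, merge adjacent intervals in pairs. Their pieces form candidates $G_k$, for $1\le k\le M/2^j$. Since $H_{G_k}\le\ell^2\le Z$, each $G_k$ has a sketch $f$, and it passes the test for $f$.

Replace $G_k$ by the table entry $G'_k$ for $f$. This entry lies in the same interval, costs no more, and has $g_{G'_k}\ge f-\tau_2$ on the grid. Corollary 1 gives
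$$g_{G'_k}-g_{G_k}+\eta D_{G_k}\ge-3\tau_2\quad\text{on }\Delta_{[\ell]} .$$

Apply Lemma 2 with $G_0=L$, $\delta=3\tau_2M/2^j$ and $X=2M$. Over all levels, the loss is at most $3\tau_2M+\varepsilon/16\le\varepsilon/8$. The replacements depend on neither $L$ nor $\alpha$. ∎

### 5.4 Proof of Theorem 1

Output every $K\cup L$ with $K\in\mathcal K(\mathcal P)$ and $L\in\mathcal L(\mathcal P)$, over all partitions $\mathcal P$. By Lemmas 6 and 7 and (1), every $J^*$ is matched by an output jury of no greater cost. Under every prior, the loss in JQ is at most $\varepsilon/2+\varepsilon/8+\varepsilon/4<\varepsilon$.

There are at most $\ell^\ell$ partitions and $2^{\ell^2}$ sets $\mathcal X$. Since $\sum_{P\in\mathcal P}|P|^2\le\ell^2$, equation (7) bounds the number of sketch tuples by $2^{O(Q)}$. The grids, and all tables above level zero, also have size $2^{O(Q)}$. This bounds the output size. There are $O(N^3)$ interval splits, so the total number $T$ of programs and estimates is $2^{O(Q)}N^{O(1)}$.

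Use $O(\zeta^{-1}\log T)$ rounding attempts per program and $O(\tau_2^{-2}\log T)$ fresh samples per estimate. By Lemma 5 and Hoeffding's inequality, all succeed with probability at least $0.9$.

Costs are handled exactly. The other coefficients, which involve roots, are computed within $(\varepsilon/\ell)^{\gamma_3}/N$ for a large constant $\gamma_3$. The constraints are relaxed by the resulting total error, so that $L^*$ remains feasible. The slack in the bounds above absorbs these errors. The running time is $2^{O(Q)}\mathrm{size}^{O(1)}$.

Given $\alpha$ and $B$, compute an $\varepsilon/2$-shortlist and add the empty jury. Estimate each member's JQ within $\varepsilon/4$ by simulation, and return the affordable member with the best estimate. ∎

## 6. OPTIMALITY OF THE EXPONENT

We now prove Theorem 2 by storing about $\ell^2$ bits in one confusion matrix.

Justesen's codes [12] encode $n$ bits into $O(n)$ bits in polynomial time, with constant relative distance. Pad the codewords to fill a square array. Replace each bit by the $2\times2$ identity matrix or its complement.

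This maps each $z\in\{0,1\}^n$ to an $r\times r$ zero-one matrix $E(z)$, where $r=O(\sqrt n)$. Every row and column has $r/2$ ones. For an absolute constant $\delta_0\in(0,1/2]$,
$$z\ne z'\ \Longrightarrow\ \#\{(x,y):E(z)_{xy}=1,\ E(z')_{xy}=0\}\ge\delta_0r^2.\tag{10}$$

Take $r$ *row labels* $x$ and $r$ *column labels* $y$, and define two behaviours.

- A *row worker for $z$* answers $y$ on column label $y$. On row label $x$, she answers a uniformly random $y$ with $E(z)_{xy}=1$.
- A *column worker for $z$* answers $x$ on row label $x$. On column label $y$, she answers a uniformly random $x$ with $E(z)_{xy}=0$.

### 6.1 Size of a Shortlist

**PROOF OF THEOREM 2(1).** Choose $n=\Theta(\ell^2)$ with $2r\le\ell$. Unused labels will have prior zero. The pool contains one unit-cost row worker for each $z\in\{0,1\}^n$.

Let $z'\ne z$. By (10), some row $x$ has at least $\delta_0r$ positions where $E(z)$ is $1$ and $E(z')$ is $0$. Give prior $1/2$ to the row label $x$, and $1/r$ to each column label $y$ with $E(z)_{xy}=0$.

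Worker $z$ then has JQ $1$, and the empty jury has JQ $1/2$. Worker $z'$ has JQ
$$\frac1r\,\#\{y:E(z')_{xy}=1\text{ or }E(z)_{xy}=0\}\le1-\delta_0 .$$
Every $(\delta_0/2)$-shortlist must therefore contain all $2^n$ singletons. ∎

### 6.2 Running Time

**PROOF OF THEOREM 2(2).** Under the uniform prior on the $2r$ labels, a row worker for $z$ and a column worker for $z'$ together have JQ
$$\frac1{r^2}\,\#\{(x,y):E(z)_{xy}=1\text{ or }E(z')_{xy}=0\}.\tag{11}$$
This is $1$ if $z=z'$, and at most $1-\delta_0$ otherwise.

Take a 3SAT formula with $n$ clauses, and split them into $k$ blocks of at most $\lceil n/k\rceil$ clauses. For each block, create a unit-cost worker for every assignment to its variables that satisfies its clauses. Set $B=k$, and use the code for strings of length $3n$.

Create a group of $2r$ labels for each block and for each pair of blocks. Thus $\ell=rk(k+1)$ and $\ell^2=O(k^4n)$. The prior is uniform. Every worker answers with a label from the true group, as follows.

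- In the group of block $i$, workers of block $i$ report the truth.
- In the group of blocks $i<j$, workers of block $i$ act as row workers, and workers of block $j$ as column workers. Each uses her assignment to the variables shared by the two blocks, padded with zeros.
- In all other cases, a worker reports a fixed label of the group.

The JQ of a nonempty jury is the average of its accuracies in the groups. A satisfying assignment gives a feasible jury with JQ $1$.

Conversely, a jury that misses a block has accuracy $1/(2r)$ in that block's group. A feasible jury that misses no block has exactly one worker from each. If two of them disagree on a shared variable, (11) loses at least $\delta_0$ in their group. There are at most $k^2$ groups. So every feasible jury with JQ above $1-\delta_0/k^2$ gives a satisfying assignment.

Solving JSP within $\varepsilon=\delta_0/(2k^2)$ therefore decides the formula. The instance has size, and can be built in time, $2^{3n/k}\mathrm{poly}(n)$. The supposed algorithm would decide 3SAT in time
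$$2^{O(\gamma k^4n)+3Kn/k}\,\mathrm{poly}(n).$$
Choosing $k>6K/\gamma_0$, and then $\gamma$ small enough, contradicts randomized ETH. ∎

## 7. RELATED WORKS

**Jury Selection.** The problem and model come from [5,7,19]. For $\ell$ labels, Zheng et al. [19] estimate the JQ of one given jury in time exponential in $\ell$, and search for a jury heuristically. We know of no published approximation scheme for this selection problem whose dependence on $\ell$ is singly exponential.

**Selecting Observations.** Krause and Guestrin [13] obtain constant-factor approximations for information gain. Its diminishing-returns property is the one used in Lemma 2. They also prove hardness of exact selection in naive Bayes models [14]. Radovilsky and Shimony [17] merge performance profiles along a tree for other selection objectives. Bhargav et al. [3] analyze greedy selection under misclassification penalties, with bounds depending on a submodularity ratio. Chen et al. [6] and Gan et al. [9] study sequential testing, and their guarantees allow extra cost that depends on noise or separation parameters.

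**Stochastic Optimization.** Li and Deshpande [15] and Li and Yuan [16] give approximation schemes for expected utilities of sums of independent variables. Treating heavy items separately and summarizing light ones by an additive signature is an idea from this literature, particularly [16]. Here a grid signature for the log-likelihood ratios would have exponentially many coordinates in $\ell$. The sketched gain takes its place.

**Sparsification.** Jambulapati et al. [11] show that a sum of norms on $\mathbb R^\ell$ can be approximated by nearly linearly many reweighted terms. This already compresses $JQ(G,\cdot)$ for a single jury, and it is the closest earlier result to Lemma 3. Its error is proportional to the whole value, even for a jury that provides almost no information. Lemma 3 instead approximates a difference of norms, with error controlled by $D_A$.

Our proof uses leverage-score sampling [18] and chaining, as applied to hypergraph sparsifiers in [2]. Repeated compression of likelihood ratios appears in the work of Feng et al. [8] on total variation distance. The quantity $SQ$ is a transform of Arimoto's conditional entropy [1], and Lemma 2 follows the classical Lindeberg replacement method.

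## 8. CONCLUSIONS

For independent workers with known confusion matrices, JSP admits a randomized additive approximation scheme that never exceeds the budget. For fixed $\varepsilon$, its time is $2^{\ell^2\mathrm{polylog}\,\ell}$ times a fixed polynomial, and one shortlist serves all budgets and priors. The power $\ell^2$ is necessary for the shortlist size and, under randomized ETH, for the running time of such schemes. The result is theoretical: the constants are large, and we do not claim that the dependence on $\varepsilon$ or the logarithmic factors are optimal.
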